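# Latent Phase Models and Discharge Data: Recovering the Treatment Dynamics from Total Charge, Length of Stay and Discharge Status

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discharge record gives the length of stay (LOS), the total charge and the discharge status, and contains no observation made during the stay. We prove that in a Markov model with finitely many latent phases, the law of this record generically determines the law of the whole charge history. A binary status is enough. The admission law, the transfer rates and the Lévy law of the charges in each phase are arbitrary and unknown, and only a null set of discharge rates is excluded. If different phases have different charge laws, every parameter is identified up to the labels of the phases. The number of phases can then be estimated consistently, and all transition rates can be estimated at rate $N^{-1/2}$ from $N$ records. We also prove identification when LOS is counted in days.

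## 1 Introduction

Health economists want to know how charges build up during a hospital stay, which stages of care are expensive, and how patients move between these stages [2, 4]. Large administrative databases report only the totals at discharge. Zhang and Ringland [1] approached this gap with random growth processes that have a random stopping time (RGRST). They fitted the joint law of charge and LOS and read the treatment dynamics off the fitted process. However, their Theorem 2.7 states that essentially any growth rate is compatible with any joint density, and their discussion leaves the resulting non-uniqueness as an open problem. They propose a model with finitely many priced phases, and one is fitted in [3]. The question underneath is whether discharge data can determine the dynamics in any class broad enough to be useful.

For phase models the known results are mostly negative. LOS alone does not determine a phase-type representation [6], even a Coxian one [7]. Adding the discharge status does not repair this [8], so current methods estimate the observable law and make no claim about the latent chain [9]. Models with accumulated rewards go back to Kulkarni [5]. Pauli and Futschik [10] fit Bernoulli and geometric rewards to the duration and the total, and study parameter recovery by simulation. The identification theorems for hidden Markov models in [11, 12, 13] need several successive observations of one trajectory, which a discharge record does not provide.

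In this paper we show that LOS, total charge and a binary status are together sufficient. The charges are left nonparametric, and the transfer rates may have any structure. We use the realization theory of linear systems [14] over a field of functions, a device familiar from two-dimensional systems [15, 16]. The argument is related to the classical recovery of a matrix pencil from its spectral curve and a line bundle [17], and it uses a finiteness property of inverse eigenvalue problems due to Friedland [18]. In our problem the dependence on the transform variable is unknown and usually transcendental. The main step is to prove that the similarity between two candidate models is nevertheless constant.

Section 2 defines the model and gives the identification theorems. Section 3 treats estimation. The longer proofs are in the appendices.

## 2 Continuous-Time Phase Model

**Definition 2.1.** A *phase model* with $n$ phases and $m$ statuses is a tuple $\mathcal M=(\alpha,Q,D,\phi,\psi_1,\dots,\psi_n)$ with the following meaning.

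The phase $J_t$ is a Markov chain whose initial law is the row vector $\alpha$. It moves from $i$ to $j$ at rate $q_{ij}$, where $Q=(q_{ij})$ has zero row sums. In phase $i$ the patient is discharged with status $k$ at rate $d_{ik}$. Put
$$D=(d_{ik}),\qquad \delta=D\mathbf 1,\qquad S=Q-\operatorname{diag}\delta .$$
We require $S$ to be invertible, so that discharge is certain. The LOS is $T$ and the status is $\kappa$. The accumulated charge is
$$Y_t=Y_0+\sum_{i=1}^n G_i\Big(\int_0^{t\wedge T}\mathbf 1\{J_u=i\}\,du\Big).$$
Here $Y_0\ge0$ has Laplace transform $\phi$, and $G_i$ is a non-decreasing Lévy process with $\mathbb E e^{-\theta G_i(t)}=e^{-t\psi_i(\theta)}$. The chain, $Y_0$ and the $G_i$ are independent.

The *record* is $(T,Y_T,\kappa)$. The *history* is $(T,\kappa,(Y_t)_{t\ge0})$.

If $\psi_i(\theta)=r_i\theta$, phase $i$ has the per diem price $r_i$ and $Y$ is an RGRST process. A general $\psi_i$ adds tests and procedures with an arbitrary cost distribution.

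Several phases may share one $\psi_i$. This allows non-exponential stays at a level of care. It also allows charges to feed back into discharge, through a component of the phase that advances at a rate proportional to the current price.

### 2.1 Identification from Discharge Records

Write $\Psi=\operatorname{diag}(\psi_i)$ and $M(\theta)=S-\Psi(\theta)$. The standard formula for Markov additive processes [22, Ch. XI] gives
$$F(s,\theta):=\big(\mathbb E[e^{-sT-\theta Y_T};\kappa=k]\big)_{k\le m}=\phi(\theta)\,\alpha\,(sI-M(\theta))^{-1}D. \tag{2.1}$$

Let $A$ be an $n\times n$ matrix over a field, and write $[Z,A]=ZA-AZ$.

- A pair $(A,D)$ is *controllable* if $[D,AD,\dots,A^{n-1}D]$ has rank $n$.
- A pair $(a,A)$ is *observable* if $(A^\top,a^\top)$ is controllable.
- We call $(A,D)$ *rigid* if $Z=0$ is the only matrix with $ZD=0$ and $[Z,A]$ diagonal.

These notions are unchanged by field extensions. Over an algebraically closed field, controllability fails exactly when some left eigenvector $u$ of $A$ has $uD=0$ [19]. In that case $Z=vu$, with $v$ a right eigenvector for the same eigenvalue, violates rigidity. So rigid pairs are controllable.

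We use Kalman's isomorphism theorem [14, Ch. 10], which holds over any field. Suppose $(a,A,D)$ has order $n$ and is *minimal*, that is, controllable and observable. Suppose $(a',A',D')$ has order $n'\le n$ and $aA^jD=a'A'^jD'$ for all $j\ge 0$. Then $n'=n$, and there is an invertible $H$ with $HA=A'H$, $HD=D'$ and $a'H=a$.

Let $K$ be the field of meromorphic functions on $\operatorname{Re}\theta>0$, and let $K_0=\mathbb C(\theta,\psi_1,\dots,\psi_n)\subset K$. Fix a normal projective variety $X$ with function field $K_0$. For a prime divisor $V$ of $X$, let $\mathcal O_V$ be the ring of functions with no pole along $V$. A bar denotes reduction to the residue field.

Put phases $i$ and $j$ in the same class if $\psi_i-\psi_j\in\mathcal O_V$. For a class $B$ and a chosen $b\in B$, the *local pair* is
$$(M_{V,B},D_B),\qquad M_{V,B}=S_{BB}-\operatorname{diag}\big(\overline{\psi_i-\psi_b}\big)_{i\in B},$$
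where $D_B$ consists of the rows of $D$ in $B$. A different choice of $b$ only adds a scalar matrix.

We call a model *regular* if it has the following two properties.

**Property 2.2.** $\alpha D\ne0$, the pair $(\alpha,S)$ is observable, and the pair $(S,D)$ is rigid.

**Property 2.3.** Every local pair is rigid.

Our main result is the following.

**Theorem 2.4.** *Let $m\ge2$. Fix any $\alpha$ and $Q$ under which every phase can be reached, and any $\phi,\psi_1,\dots,\psi_n$. The model is regular for all positive $D$ outside a proper algebraic subset, and hence for Lebesgue almost all $D$.*

*Let $\mathcal M$ be regular with $n$ phases. Let $\mathcal M'$ be any phase model with at most $n$ phases and the same law of the record. Then:*

1. *$\mathcal M'$ has $n$ phases and the same law of the history as $\mathcal M$.*
2. *If the functions $\psi_1,\dots,\psi_n$ are distinct, then $\mathcal M'=\mathcal M$ up to a permutation of the phases.*

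No regularity is required of $\mathcal M'$. The theorem rests on two lemmas, proved in Appendix A.

**Lemma 2.5.** *Under the assumptions in the first paragraph of Theorem 2.4, Properties 2.2 and 2.3 hold for all $D$ outside a proper algebraic subset of $\mathbb C^{n\times m}$.*

**Lemma 2.6.** *(a) Suppose every local pair is controllable. Let $S'$ be a constant matrix and $\Psi'$ a diagonal matrix over $K$. If a matrix $H$ over $K$ satisfies $HM=(S'-\Psi')H$ and $HD$ is constant, then $H$ is constant.*

*(b) Suppose every local pair is rigid. If $Z$ is a matrix over $K$ such that $ZD$ and the off-diagonal entries of $[Z,M]$ are constant, then $Z$ is constant.*

Part (b) is the linearization of part (a) and will be used for estimation.

*Proof of Theorem 2.4.* The first assertion is Lemma 2.5. Suppose $F=F'$. Letting $s\to\infty$ in $sF$ gives $\phi\,\alpha D=\phi'\alpha'D'$. At $\theta=0$ this says $\alpha D=\alpha'D'\neq0$, so $\phi=\phi'$. Expanding (2.1) in $1/s$ gives $\alpha M^jD=\alpha'M'^jD'$ for all $j$.

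By Property 2.2 and continuity, $(\alpha,M(\theta),D)$ is minimal for small $\theta>0$, so it is minimal over $K$. Kalman's theorem gives $n'=n$ and $H\in GL_n(K)$ with
$$HM=M'H,\qquad HD=D',\qquad \alpha'H=\alpha. \tag{2.2}$$
By Lemma 2.6(a), $H$ does not depend on $\theta$.

Let $0=t_0<\dots<t_p<t$. On the event $\{T\in dt,\kappa=k\}$, the joint Laplace transform of $Y_0$ and the increments of $Y$ over $(t_0,t_1],\dots,(t_p,T]$ is
$$\phi(\theta_0)\,\alpha\, e^{(t_1-t_0)M(\theta_1)}\cdots e^{(t-t_p)M(\theta_{p+1})}De_k\,dt .$$
The same $H$ serves for every $\theta_l$, so this expression is the same for both models. These transforms determine the law of the history, which proves (1).

Letting $\theta\downarrow0$ in (2.2) gives $HS=S'H$, and therefore $H\Psi=\Psi'H$. So $H_{ji}\ne0$ implies $\psi'_j=\psi_i$. If the $\psi_i$ are distinct, the invertible matrix $H$ has exactly one nonzero entry in each row and column. Finally,
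$$S'H\mathbf 1=HS\mathbf 1=-HD\mathbf 1=-D'\mathbf 1=S'\mathbf 1 .$$
Hence $H\mathbf 1=\mathbf 1$, and $H$ is a permutation matrix. ∎

#### 2.1.1 Application of Theorem 2.4

The quantities sought in [1, 2] include the law of $Y_t$, the mean curve $\mathbb E Y_t$, and the dependence of discharge on the charge accumulated so far. All are functionals of the law of the history, so all are identified. When the $\psi_i$ are distinct, so are the mean price of each phase and the flows between phases. Since $\alpha$ and $Q$ are arbitrary, this applies to Coxian and birth–death chains, and their structure need not be known in advance.

For distinct per diem prices the conditions used in the proof are elementary. Here $X$ is the projective line. Up to scalar shifts, the local pairs are the pairs $(M(\theta),D)$ with $\theta\in\mathbb C$, together with one-phase pairs at infinity. They are all controllable exactly when no row of $D$ is zero and the maximal minors of $[D,MD,\dots,M^{n-1}D]$, which are polynomials in $\theta$, have no common root.

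A binary covariate can take the place of the status.

**Corollary 2.7.** *Let $m=1$. Suppose two patient groups share $Q,\delta,\phi,\psi_1,\dots,\psi_n$ and have admission laws $\alpha^{(1)},\alpha^{(2)}$. For all $Q,\phi,\psi_i$ and almost all $(\delta,\alpha^{(1)},\alpha^{(2)})$, the two laws of $(T,Y_T)$ identify the model in the sense of Theorem 2.4(1) and (2), among all such two-group models with at most $n$ phases.*

The proof is in Appendix A.3.

### 2.2 Necessity of the Assumptions

In the first two examples we take distinct per diem prices, so that the history reveals the phases.

*One status is not enough.* Let $m=1$, let every phase be reachable, and put $\Gamma=\operatorname{diag}(-\alpha S^{-1})$. Then
$$\alpha^*=\delta^\top\Gamma,\qquad S^*=\Gamma^{-1}S^\top\Gamma,\qquad \delta^*=\Gamma^{-1}\alpha^\top$$
is the model of the stay run backwards. Transposing (2.1) shows that it has the same record law. Its history differs whenever $\alpha^*\ne\alpha$. The same construction works for any $m$ if $D$ has rank one, so the exceptional set in Theorem 2.4 cannot be removed.

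*The bound on the number of phases is needed.* Suppose the itinerary "$i$, then $j$, then discharge with status 1" has positive probability. With that probability, send the patient through $j$ and then $i$, with the same sojourn laws and status. Otherwise run the original chain conditioned to avoid this itinerary. The conditioned chain needs only one extra copy of each of $i$ and $j$. The resulting model has at most $n+4$ phases, the same record law, and a different law for the initial price.

*The charge is needed.* The law of $(T,\kappa)$ is fixed by the $(m+1)n$ coefficients of $F(\cdot,0)$, whereas $(\alpha,Q,D)$ has $n^2+mn-1$ free parameters.

### 2.3 Length of Stay Counted in Days

In a *daily model* the first phase has law $\alpha$. On each day spent in phase $i$ the patient incurs an independent non-negative charge with Laplace transform $\phi_i$. The patient then leaves with status $k$ with probability $d_{ik}$, and otherwise moves according to a stochastic matrix $\Pi$. Put $\delta=D\mathbf 1$ and $P=(I-\operatorname{diag}\delta)\Pi$, and require $I-P$ to be invertible. This is a hidden Markov model of which we observe only the length, the sum of the emissions and the status.

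Call a matrix *nondegenerate* if all its principal minors are nonzero. Examples are triangular matrices with positive diagonal and stochastic matrices whose diagonal entries exceed $1/2$.

**Theorem 2.8.** *Let $m\ge2$. Fix $\alpha$ and a nondegenerate $\Pi$ under which every phase can be reached, and fix arbitrary $\phi_1,\dots,\phi_n$. For almost every $D$ the following holds. Any daily model with at most $n$ phases, nondegenerate $P'$ and the same record law gives the same joint law to the sequence of daily charges and the status. If the $\phi_i$ are distinct, it is the same model up to a permutation of the phases.*

The proof is in Appendix B.

## 3 Minimum Distance Estimation of the Phase Model

### 3.1 Stability

We return to continuous time. Let $\|\cdot\|$ be the supremum norm over $(s,\theta)\in[1,2]\times[0,1]$, and write $\eta=(\alpha,S,D)$.

**Theorem 3.1.** *Let $\mathcal M$ be regular with $n$ phases and distinct $\psi_i$. There are $\varepsilon,C,\theta_*>0$ with the following property. Every phase model $\mathcal M'$ with at most $n$ phases and $\|F'-F\|\le\varepsilon$ has exactly $n$ phases and, after relabelling, satisfies*
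$$|\eta'-\eta|+\sup_{0\le\theta\le\theta_*}\Big(|\phi'(\theta)-\phi(\theta)|+\sum_i|\psi_i'(\theta)-\psi_i(\theta)|\Big)\le C\,\|F'-F\|. \tag{3.1}$$

Primes denote the parameters of $\mathcal M'$. The constants depend on $\mathcal M$ only, so the bound is uniform over all charge laws of $\mathcal M'$. The proof is in Appendix C.

### 3.2 Estimation of the Parameters and the Model Dimension

Given $N$ independent records $(T_l,Y_l,\kappa_l)$, put
$$\widehat F_k(s,\theta)=\frac1N\sum_{l=1}^N e^{-sT_l-\theta Y_l}\,\mathbf 1\{\kappa_l=k\}.$$
Let $\rho_j$ be the infimum of $\|F'-\widehat F\|$ over all models with $j$ phases. Let $\hat n$ be the least $j$ with $\rho_j\le N^{-1/4}$, or $1$ if there is none. Let $\widehat{\mathcal M}$ be any model with $\hat n$ phases whose transform is within $\rho_{\hat n}+1/N$ of $\widehat F$.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, $\hat n=n$ with probability tending to one. After relabelling, the left side of (3.1) for $\widehat{\mathcal M}$ is $O_P(N^{-1/2})$.*

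*Proof.* The number $e^{-st-\theta y}$ is the probability that independent exponential variables with rates $s$ and $\theta$ are at least $t$ and $y$. Hence $\|\widehat F-F\|$ is bounded by the largest deviation between the empirical and true probabilities of the sets $\{T\le t,Y_T\le y,\kappa=k\}$. This deviation is $O_P(N^{-1/2})$ by [21].

So $\rho_n=O_P(N^{-1/2})$. For $j<n$, Theorem 3.1 gives $\rho_j\ge\varepsilon-\|\widehat F-F\|$. Therefore $\hat n=n$ with probability tending to one. On that event the transform of $\widehat{\mathcal M}$ is within $2\|\widehat F-F\|+1/N$ of $F$, and (3.1) applies. ∎

The transition rates are thus estimated with the same order of error as if the phases had been observed throughout each stay. No moment or smoothness condition on the charges is used.

## 4 Discussion

The non-uniqueness raised in [1] comes from allowing unlimited latent complexity. For a regular phase model, every description of the discharge data with the least number of phases gives the same treatment history. The discharge status, which [1] does not use, supplies the direction of time.

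The results have limits. They assume a time-homogeneous model with finitely many phases. The constant in (3.1) can be large near the exceptional set, for example when the status carries little information about the last phase. We have not studied the efficiency or the computation of the estimator, and we have proved a rate only in continuous time.

## Appendix A

### A.1 Proof for Lemma 2.5

"General" means outside a proper algebraic subset. Let $d$ be the first column of $D$. The map $D\mapsto(\delta,d)$ is onto because $m\ge2$, and $ZD=0$ implies $Z\delta=Zd=0$. It therefore suffices to work with general $(\delta,d)\in\mathbb C^{2n}$ and with $[\delta,d]$ in place of $D$.

**Step 1: a fixed matrix.** For a complex $n\times n$ matrix $A$ and $x\in\mathbb C^n$, put
$$A_x=A-\operatorname{diag}x,\qquad \chi(x)=(\operatorname{tr}A_x^k)_{k=1}^n .$$
Up to sign, the leading forms of $\chi$ are the power sums, whose only common zero is $0$. So $\chi$ has finite fibres (cf. [18]). It follows that for general $x$ the differential $d\chi_x$ is invertible and $A_x$ has simple spectrum. Since $\operatorname{tr}(A_x^{k-1}[Z,A_x])=0$, we have
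$$[Z,A_x]=\operatorname{diag}c\quad\Longrightarrow\quad c\in\ker d\chi_x. \tag{A.1}$$
For general $(\delta,d)$, a matrix $Z$ with $[Z,A_\delta]$ diagonal thus commutes with $A_\delta$, and $d$ is a cyclic vector of $A_\delta$. Hence $(A_\delta,d)$ is rigid. Taking $A=Q$ gives the rigidity in Property 2.2.

Let $U\subset X$ be the open set where all $\psi_i$ are regular. Only finitely many prime divisors $V$ miss $U$. On each, choose a point where all the residues $\overline{\psi_i-\psi_b}$ in its local pairs are defined. Apply the preceding paragraph to the value of $Q_{BB}-\operatorname{diag}(\overline{\psi_i-\psi_b})$ at that point. Rigidity is a maximal rank condition, so rigidity at one point implies rigidity over the residue field. Thus the local pairs of these divisors are rigid for general $(\delta,d)$.

**Step 2: observability.** Fix a nonempty set $I$ of phases. Consider triples $(s,[v],\delta)$, with $v$ taken up to scale, such that $v$ has support exactly $I$ and
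$$(Qv)_i=(s+\delta_i)v_i\qquad(i\in I).$$
These equations determine $\delta_I$. So the triples form an irreducible variety of dimension $1+(|I|-1)+(n-|I|)=n$.

An eigenvector that violates observability also satisfies $\alpha v=0$ and $(Qv)_j=0$ for $j\notin I$. Because $I$ can be reached, either $\alpha_I\ne0$ or $q_{ji}>0$ for some $j\notin I$ and $i\in I$. So one of these linear equations is nontrivial, and the dimension drops below $n$. Hence $(\alpha,S)$ is observable for general $\delta$. Also $\alpha\delta\neq0$ for general $\delta$, which completes Property 2.2.

**Step 3: controllability on $U$.** Let $\ell=\dim X$. Consider tuples $(z,s,[u],\delta)$ such that $z\in U$, $u$ has support exactly $I$, and
$$(uQ)_i=(s+\psi_i(z)+\delta_i)u_i\qquad(i\in I). \tag{A.2}$$
As in Step 2, they form an irreducible variety of dimension $\ell+n$. On it,
$$u\delta=\sum_{i\in I}\big((uQ)_i-\psi_i(z)u_i\big)-s\,u\mathbf 1 ,$$
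which is not identically zero because $s$ and $u$ vary freely. Imposing $u\delta=0$, and then adjoining a vector $d$ with $ud=0$, gives dimension at most $\ell+2n-2$. So the points $(z,\delta,d)$ where $(S-\Psi(z),[\delta,d])$ is not controllable have codimension at least two in $U\times\mathbb C^{2n}$.

**Step 4: rigidity on $U$.** Let $\mathcal N\subset U\times\mathbb C^{2n}$ be the closed set where this pair is not rigid. We claim that $\mathcal N$ also has codimension at least two.

Use the coordinates $(z,x,d)$ with $x=\delta+\psi(z)$, so that $S-\Psi(z)=Q_x$. Define $\chi$ with $A=Q$. Suppose $\mathcal N$ has a component of codimension at most one. At its general point the pair is controllable by Step 3. A matrix violating rigidity there cannot commute with $Q_x$, so it satisfies
$$[Z,Q_x]=\operatorname{diag}c,\qquad c\ne0. \tag{A.3}$$
By (A.1), the component equals $U\times W\times\mathbb C^n$ for an irreducible component $W$ of the hypersurface $\det d\chi=0$.

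Translating $x$ by $t\mathbf 1$ changes $\chi$ by an invertible affine map, so $W$ is invariant under these translations. Fix a general $x\in W$. Since $\chi$ has finite fibres, its restriction to $W$ is an immersion at $x$. Thus $\ker d\chi_x$ is a line transversal to $W$. Moreover $\chi(W)$ has dimension $n-1$, so $Q_x$ has at least $n-1$ distinct eigenvalues. There are two cases.

*Case 1: $Q_x$ has no cyclic vector at general points of $W$.* Then, along $W$ near $x$, it has a double eigenvalue $\mu$ whose rank two spectral projection $E$ satisfies $(Q_x-\mu)E=0$. Differentiate along $W$ and multiply by $E$ on the left. This shows that $E\operatorname{diag}(v)E$ is a multiple of $E$ for every $v$ tangent to $W$.

For the transversal vector $c$ of (A.3) we have $E\operatorname{diag}(c)E=E[Z,Q_x]E=0$. Hence $Ee_ie_i^\top E$ is a multiple of $E$ for every $i$. It has rank at most one, so it is zero. Summing over $i$ gives $E=0$, a contradiction.

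*Case 2: $Q_x$ has a cyclic vector $d$.* Consider the space of matrices $Z$ with $Zd=0$ and $[Z,Q_x]=\operatorname{diag}c$ for some $c$. The map $Z\mapsto c$ is injective on this space and takes values in $\ker d\chi_x$. So the space has dimension at most one. It is unchanged when $x$ is replaced by $x+t\mathbf 1$.

All the points $(z,x+t\mathbf 1,d)$ lie in $\mathcal N$. So one nonzero $Z$ in this space satisfies
$$Z\big(x+t\mathbf 1-\psi(z)\big)=0\qquad\text{for all }t\in\mathbb C,\ z\in U .$$
Thus $Z\mathbf 1=0$, and $Zx=Z\psi$ holds in $K_0$. Letting $\theta\downarrow0$ gives $Zx=0$. Since $Q_x\mathbf 1=-x$, we get
$$c=[Z,Q_x]\mathbf 1=-Zx-Q_xZ\mathbf 1=0 .$$
This contradicts injectivity and proves the claim.

For general $(\delta,d)$, the fibre of $\mathcal N$ therefore has codimension at least two in $U$. So every prime divisor that meets $U$ contains a point where the pair is rigid. Such a divisor has a single class, and its local pair is rigid. Together with Step 1 this proves Property 2.3. ∎

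### A.2 Proof for Lemma 2.6

We use the following form of Liouville's theorem.

**(L)** *If $h\in K$ lies in every valuation ring of $K$ that dominates some $\mathcal O_V$, then $h$ is constant.*

Indeed, the valuation rings dominating a local subring intersect in its integral closure [20, Ch. VI, §1.3]. So $h$ is integral over every $\mathcal O_V$. These rings are integrally closed, so they all contain the coefficients of the minimal polynomial of $h$ over $K_0$. A function on a normal projective variety with no pole along any prime divisor is constant. Hence $h$ is algebraic over $\mathbb C$, which proves (L).

Fix a valuation ring $\mathcal O$ dominating $\mathcal O_V$, with maximal ideal $\mathfrak m$. Then $\mathcal O\cap K_0=\mathcal O_V$.

(a) Suppose some entry of $H$ is not in $\mathcal O$. Let $h$ be an entry of least valuation and put $H_1=H/h$. Then $H_1$ has entries in $\mathcal O$ and $\bar H_1\ne0$. Since $1/h\in\mathfrak m$ and $HD$ is constant, $\bar H_1D=0$. The intertwining relation reads
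$$(\psi'_j-\psi_i)(H_1)_{ji}=(S'H_1-H_1S)_{ji}\in\mathcal O. \tag{A.4}$$
Hence $(\bar H_1)_{ji}=0$ unless $\psi'_j-\psi_i\in\mathcal O$.

For a class $B\ni b$, let $B'=\{j:\psi'_j-\psi_b\in\mathcal O\}$. The columns of $\bar H_1$ in $B$ are supported in $B'$, and its rows in $B'$ are supported in $B$. Let $H_B$ be this block. Reducing (A.4) gives
$$H_BM_{V,B}=\Big(S'_{B'B'}-\operatorname{diag}\big(\overline{\psi'_j-\psi_b}\big)\Big)H_B,\qquad H_BD_B=0 .$$
So $H_BM_{V,B}^kD_B=0$ for all $k$, and controllability gives $H_B=0$. This holds for every class, so $\bar H_1=0$, a contradiction. By (L), $H$ is constant.

(b) If some entry of $Z$ is not in $\mathcal O$, normalize in the same way to get $Z_1$ with $\bar Z_1\ne0$ and $\bar Z_1D=0$. For $i\ne j$,
$$[Z_1,M]_{ij}=[Z_1,S]_{ij}+(\psi_i-\psi_j)(Z_1)_{ij}\in\mathfrak m .$$
So $\bar Z_1$ is block diagonal with respect to the classes. Each block annihilates $D_B$ and has a diagonal commutator with $M_{V,B}$. By rigidity every block is zero, a contradiction. By (L), $Z$ is constant. ∎

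### A.3 Proof for Corollary 2.7

Let $a$ be the $2\times n$ matrix with rows $\alpha^{(1)},\alpha^{(2)}$. We show that the local pairs of $(M^\top,a^\top)$ are controllable for general $(\delta,a)$.

For divisors that miss $U$, this is Step 1 of A.1. On $U$, the variety (A.2) with $Q^\top$ in place of $Q$ has dimension $\ell+n$, and $ua^\top=0$ imposes two independent conditions on $a$. So controllability fails only in codimension at least two.

The pair $(S,\delta)$ is also controllable for general $\delta$. Indeed, the leading form in $\delta$ of its controllability determinant is $\pm\prod_i\delta_i\prod_{i<j}(\delta_i-\delta_j)$. All these conditions are unchanged by rescaling the rows of $a$, so they hold for almost all $\delta$ and probability vectors $\alpha^{(1)},\alpha^{(2)}$.

As before, $\phi=\phi'$ and Kalman's theorem gives (2.2) with $a$ in place of $\alpha$. The proof of Lemma 2.6(a) uses no sign or row sum conditions, so it applies to $(H^{-1})^\top$ and the pair $(M^\top,a^\top)$. Thus $H$ is constant, and the rest of the proof of Theorem 2.4 is unchanged. ∎

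## Appendix B

### B.1 Proof for Theorem 2.8

Put $\Phi=\operatorname{diag}(\phi_i)$ and $\Lambda=I-\operatorname{diag}\delta$. Then
$$\mathbb E[e^{-\theta Y_T};T=j+1,\kappa=k]=\alpha\Phi(P\Phi)^jDe_k .$$
Take $X$ normal and projective with function field $\mathbb C(\theta,\phi_1,\dots,\phi_n)$, and let $\ell=\dim X$. Let $U$ be the open set where all $\phi_i$ are regular and nonzero.

For a prime divisor $V$, group the phases by the order of $\phi_i$ along $V$, and list the classes by increasing order. Nondegeneracy gives a factorization $P=L\hat PR$. Here $L$ is block lower triangular and $R$ is block upper triangular, both with identity diagonal blocks, and $\hat P$ is block diagonal and invertible. The local pairs are now
$$\big(\hat P_B\Delta_B,\ (L^{-1}D)_B\big),\qquad \Delta_B=\operatorname{diag}\big(\overline{\phi_i/\phi_b}\big)_{i\in B}.$$

**Step 1: general $D$.** Put $t_i=1/(1-\delta_i)$. Suppose $uP\Phi(z)=su$ with $z\in U$ and $u\neq0$. Then $s\ne0$, and $y=u\Lambda$ satisfies
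$$(y\Pi)_i\,\phi_i(z)=s\,t_iy_i .$$
For $y$ with support $I$, the equations with $i\in I$ determine $t_I$. So the tuples $(z,s,[y],t)$ solving them form an irreducible variety of dimension $\ell+n$. On it,
$$u\delta=\sum_{i\in I}y_i(t_i-1)=s^{-1}\sum_{i\in I}(y\Pi)_i\phi_i(z)-y\mathbf 1$$
is not identically zero. As in Step 3 of A.1, for general $D$ the pair $(P\Phi(z),D)$ is controllable outside codimension two. This covers all divisors that meet $U$, and it gives controllability over $K$.

For each of the finitely many other divisors, $\hat P_B=\Lambda_B\hat\Pi_B$, where $\hat\Pi$ is the block diagonal factor of $\Pi$. Evaluate $\Delta_B$ at a point where it is defined and invertible. The same count, with $z$ fixed and $\hat\Pi_B$ in place of $\Pi$, gives dimension $|B|$. So for general $\delta$ the matrix $\hat P_B\Delta_B$ has finitely many left eigendirections. For a general first column $d$ of $D$, none of them annihilates $(L^{-1}d)_B$. Thus all local pairs are controllable.

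Finally, $Pv=sv$ means $\Pi v=s\operatorname{diag}(t)v$ with $s\ne0$. The count in Step 2 of A.1 shows that $(\alpha,P)$ is observable for general $\delta$. Hence $(\alpha\Phi,P\Phi)$ is observable over $K$.

**Step 2: the similarity is constant.** Kalman's theorem gives $n'=n$ and $H\in GL_n(K)$ with
$$HP\Phi=P'\Phi'H,\qquad HD=D',\qquad\alpha'\Phi'H=\alpha\Phi .$$
Let $\mathcal O$ be a valuation ring dominating some $\mathcal O_V$, with valuation $\nu$. Suppose $H$ has an entry outside $\mathcal O$, and form $H_1$ as in A.2. Put $H_2=\Phi'H_1\Phi^{-1}$. Then $H_1P=P'H_2$, so $H_2$ also has entries in $\mathcal O$.

Order the rows by $\nu(\phi'_j)$ and the columns by $\nu(\phi_i)$. Call a block diagonal when the two values agree, allowing empty blocks. Since $(H_2)_{ji}=(H_1)_{ji}\,\phi'_j/\phi_i$, the matrix $\bar H_1$ is block lower triangular and $\bar H_2$ is block upper triangular. Factor $P'=L'\hat P'R'$ for this ordering. Then
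$$\big(L'^{-1}\bar H_1L\big)\hat P=\hat P'\big(R'\bar H_2R^{-1}\big).$$
The left side is block lower triangular and the right side is block upper triangular, so both are block diagonal.

Hence $L'^{-1}\bar H_1L$ is block diagonal. Its blocks $H_B$ are the diagonal blocks of $\bar H_1$. Let $B'$ be the rows of $H_B$, and put $\Delta'_{B'}=\operatorname{diag}(\overline{\phi'_j/\phi_b})_{j\in B'}$. The last display and $\bar H_1D=0$ give
$$H_B\,\hat P_B\Delta_B=\hat P'_{B'}\Delta'_{B'}\,H_B,\qquad H_B(L^{-1}D)_B=0 .$$
By controllability every $H_B$ is zero. So $\bar H_1=0$, a contradiction. By (L), $H$ is constant.

**Step 3: conclusion.** Letting $\theta\downarrow0$ gives $HP=P'H$ and $\alpha'H=\alpha$. Since $P'$ is invertible, $H\Phi=\Phi'H$. The joint transforms of the daily charges,
$$\alpha\Phi(\theta_1)P\Phi(\theta_2)\cdots P\Phi(\theta_j)D,$$
therefore agree in the two models.

If the $\phi_i$ are distinct, $H$ has one nonzero entry in each row and column. Also $(I-P')H\mathbf 1=H\delta=\delta'=(I-P')\mathbf 1$. So $H\mathbf 1=\mathbf 1$, and $H$ is a permutation matrix. ∎

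## Appendix C

### C.1 Proof for Theorem 3.1

By Property 2.2, choose $\theta_*\in(0,1]$ such that $(\alpha,M(\theta))$ is observable and $(M(\theta),D)$ is rigid on $[0,\theta_*]$. Let $\mathcal M_k$ be models with at most $n$ phases and transforms $F^{(k)}$, and suppose $\epsilon_k=\|F^{(k)}-F\|\to0$. It suffices to show that along some subsequence they have $n$ phases and, after relabelling, the left side of (3.1) is $O(\epsilon_k)$.

**Step 1: convergence.** Fix $\theta\in[0,\theta_*]$. Scale $\det(sI-M_k(\theta))$ to a polynomial $p_k$ whose coefficient vector has norm one. The product $p_kF^{(k)}(\cdot,\theta)$ is a polynomial of degree below $n$. So any limit point $p$ of the $p_k$ is nonzero, has degree at most $n$, and makes $pF(\cdot,\theta)$ a polynomial.

This means $\alpha p(M)M^jD=0$ for all $j$. Controllability gives $\alpha p(M)=0$. Observability then makes $p$ a scalar multiple of $\det(sI-M(\theta))$. Hence $\mathcal M_k$ eventually has $n$ phases, and the characteristic polynomials converge. Taking traces,
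$$\operatorname{tr}S_k\to\operatorname{tr}S,\qquad \sum_i\psi_{k,i}(\theta)\to\sum_i\psi_i(\theta)\quad(0\le\theta\le\theta_*).$$

The first limit bounds all the rates. The second limit tends to $0$ as $\theta\downarrow0$, so the laws of the $G_{k,i}(1)$ are tight. The admission charges are tight too, because
$$\phi_k(\theta)\ge F^{(k)}(1,\theta)\mathbf 1\big/F^{(k)}(1,0)\mathbf 1 .$$
Weak limits preserve infinite divisibility, and $\det S_k\to\det S\neq0$. So a subsequence converges to a phase model. Its transform equals $F$ on a rectangle, so it has the same record law. By Theorem 2.4 it is $\mathcal M$ after relabelling.

Write $\gamma=\log\phi$ and $\xi=(\gamma,\psi_1,\dots,\psi_n)$. We now have $\eta_k\to\eta$. We also have $\xi_k\to\xi$, uniformly on $[0,\theta_*]$ because the components are monotone with continuous limits.

**Step 2: the kernel of the differential.** Fix $2n$ distinct points $s_l\in[1,2]$. Regard the values of (2.1) at these points, for one $\theta$, as a smooth function $g(\eta,\xi)$ of finitely many real variables. Let $\theta\le\theta_*$. We claim that for any vector $(\dot\eta,\dot\xi)$ in the kernel of $dg$ at $(\eta,\xi(\theta))$ there is a matrix $Z$ with
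$$\dot\alpha+\dot\gamma\alpha=-\alpha Z,\qquad \dot S-\dot\Psi=[Z,M(\theta)],\qquad \dot D=ZD. \tag{C.1}$$

The variation of (2.1) is a strictly proper rational function of $s$ with denominator $\det(sI-M)^2$. It vanishes at $2n$ points, so it is zero. Let $\mathsf O$ and $\mathsf C$ be the observability and controllability matrices of $(\phi\alpha,M,D)$. The variations of $\mathsf O\mathsf C$ and $\mathsf OM\mathsf C$ then vanish. The matrix $\mathsf O$ is invertible, so put $Z=-\mathsf O^{-1}\dot{\mathsf O}$. The first variation gives $\dot{\mathsf C}=Z\mathsf C$. Since $\mathsf C$ has rank $n$, the second gives $\dot M=[Z,M]$. This proves (C.1).

If $\dot\eta=0$, then (C.1) and rigidity give $Z=0$, and so $\dot\xi=0$. Thus $\partial_\xi g$ is injective at each $\theta\in[0,\theta_*]$. By compactness and Taylor's formula,
$$\sup_{[0,\theta_*]}|\xi_k-\xi|=O\big(|\eta_k-\eta|+\epsilon_k\big). \tag{C.2}$$

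**Step 3: the bound on $\eta$.** Put $t_k=|\eta_k-\eta|$. If $t_k$ is not $O(\epsilon_k)$, pass to a subsequence with
$$\epsilon_k/t_k\to0,\qquad(\eta_k-\eta)/t_k\to\dot\eta\ne0 .$$
By (C.2), for each $\theta\le\theta_*$ the sequence $(\xi_k(\theta)-\xi(\theta))/t_k$ has a limit point $\dot\xi(\theta)$, and $\dot\xi(0)=0$. The vector $(\dot\eta,\dot\xi(\theta))$ lies in the kernel of $dg$. So (C.1) holds with some $Z(\theta)$. In particular,
$$Z(\theta)D=\dot D,\qquad [Z(\theta),M(\theta)]_{ij}=\dot S_{ij}\quad(i\ne j). \tag{C.3}$$

By rigidity, the linear system (C.3) has a square subsystem that is invertible at $\theta=0$. By Cramer's rule, $Z(\theta)$ is continuous on some interval $[0,\theta_1]$ and agrees on $(0,\theta_1]$ with a matrix over $K$. That matrix satisfies all of (C.3), by the identity theorem. By Lemma 2.6(b) it is a constant matrix $Z$.

Now (C.3) shows that $(\psi_i-\psi_j)Z_{ij}$ is constant for $i\ne j$. The $\psi_i$ are distinct and vanish at $0$, so $Z$ is diagonal. At $\theta=0$, (C.1) reads
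$$\dot\alpha=-\alpha Z,\qquad \dot S=[Z,S],\qquad\dot D=ZD .$$
Every model satisfies $S\mathbf 1+D\mathbf 1=0$, so
$$0=\dot S\mathbf 1+\dot D\mathbf 1=-SZ\mathbf 1 .$$
Since $S$ is invertible and $Z$ is diagonal, $Z=0$. Then $\dot\eta=0$, a contradiction. Therefore $t_k=O(\epsilon_k)$, and (C.2) completes the proof. ∎
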